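# Descriptions Can Replace Demonstrations: Pigeonhole Exploration for Learning from Activity Description

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from activity description sees no rewards and no demonstrations. It only hears what it has just done. We ask how many descriptions it needs when there are exponentially many executions and no exploratory policy covers the good ones. Earlier guarantees either use infinitely many samples or grow with a dimension that can equal the number of executions, even for a perfectly informative teacher. We show that a counting argument supplies the missing exploration. When descriptions and executions correspond one to one, every deterministic online learner from demonstrations can be run on descriptions with the *same mistake bound*. For a stochastic, consistent teacher, we reach policy error $O(\gamma^{-1}\sqrt{L\ln|\mathcal M|/N})$ from $N$ descriptions. Here $\mathcal M$ is any finite model class, $\gamma$ measures the teacher's conditioning, and $L$ counts the candidate column spans of the teacher. The rate is minimax optimal for $L=1$, and the linear cost in $L$ is unavoidable. We also give nearly matching bounds for ambiguous languages and adversarial requests.

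## 1. Introduction

A request-fulfilling agent turns a sentence into a sequence of actions. Imitation learning (IL) trains it from few examples, but needs a teacher who can operate the agent. Reinforcement learning (RL) needs only a score, but may have to try exponentially many sequences. Nguyen et al. (2021) proposed a third protocol, ILIAD, in which the teacher describes each execution in the language of the requests. Their experiments placed it between the other two.

Their analysis assumes that the teacher's matrix of description probabilities has a nonzero minimum singular value. An epoch version of their algorithm, ADEL, then converges in a number of epochs logarithmic in the number of actions. Each epoch uses infinitely many descriptions, however, and they left the sample complexity open. Misra et al. (2024) proved that regret must in general grow polynomially with the number of executions. They avoided this for *low-rank* teachers with known execution features. A teacher with a nonzero minimum singular value has full column rank, so that guarantee is weakest on exactly the informative teachers of the original analysis.

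We show that full rank can itself drive exploration. Suppose there are as many sentences as executions. If the agent's policy sends two sentences to the same execution, then some other execution has no name. Whatever the teacher calls that execution, the answer refutes the policy. For stochastic teachers, counting dimensions replaces counting sentences, and a linear dependence tells the agent where to explore.

Our results are as follows.

- **A reduction** from descriptions to demonstrations that preserves the mistake bound (Theorem 1, Table 1).
- **A finite-sample guarantee** for the consistent, full-rank teachers of Nguyen et al., with no coverage assumption (Theorem 2, our main result). Uncertainty about what sentences mean costs a logarithm. Uncertainty about the teacher's column span costs a linear factor.
- **Mistake bounds for ambiguous languages**, under adversarial requests (Theorem 3, Proposition 4).
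- **Lower bounds** showing that these costs are necessary, and that ADEL, optimism and posterior sampling can be exponentially slower (Theorem 5).

**Table 1.** Mistakes for a finite policy class $\Pi$ when sentences correspond one to one to the executions $\mathcal E=\mathcal A^H$.

| Protocol | Feedback | Mistakes |
|---|---|---|
| IL | Demonstration | at most $\log_2\lvert\Pi\rvert$ |
| RL | Reward | can be $\Omega(\lvert\mathcal A\rvert^H)$ with $\lvert\Pi\rvert\le\lvert\mathcal A\rvert^H$ |
| ILIAD with ADEL | Description | can be $\Omega(\lvert\mathcal A\rvert^H)$ with $\lvert\Pi\rvert\le\lvert\mathcal A\rvert^H$ |
| ILIAD, this work | Description | at most $\log_2\lvert\Pi\rvert$ |

The guarantees are statistical. In general our algorithms enumerate executions and models.

## 2. The ILIAD Protocol

**Environment.** Let $\mathcal D$ be a finite set of sentences and $\mathcal E$ a finite set of executions, such as the action sequences $\mathcal A^H$. As in the analyses of Nguyen et al. and Misra et al., an execution is a single decision made in a start state $s$. This covers every horizon when transitions are deterministic. There may be infinitely many start states, and none need occur twice.

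**Episode.** In episode $n$, the world presents a start state $s_n$, possibly chosen adaptively, and a request $d^\star_n$. The agent chooses $e_n\in\mathcal E$. Its only feedback is one description $\hat d_n\sim K(\cdot\mid s_n,e_n)$.

We usually suppress $s$ and view the teacher $K$ as a $|\mathcal D|\times|\mathcal E|$ matrix with columns $K_e$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Consistent teachers.** Suppose requests are drawn from $q^\star(\cdot\mid s)$. Let $\pi^\star(e\mid s,d)$ be the target policy, with marginal $p^\star(e)=\sum_dq^\star(d)\pi^\star(e\mid d)$. Following Nguyen et al., the teacher is *consistent* if it is the Bayes inverse of $\pi^\star$:
$$q^\star(d)\,\pi^\star(e\mid d)=p^\star(e)\,K(d\mid e).\tag{1}$$
In particular $q^\star=Kp^\star$. The error of a policy $\pi$ at $s$ is
$$\Delta(\pi;s)=\tfrac12\,\mathbb E_{d\sim q^\star}\|\pi(\cdot\mid d)-\pi^\star(\cdot\mid d)\|.$$
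It bounds the value lost relative to $\pi^\star$ for every return in $[0,1]$.

**Truthful teachers.** For adversarial requests we use a different condition. The teacher is *truthful* if $K(d\mid e)>0$ implies that $e$ fulfills $d$. A *mistake* is an episode in which $e_n$ does not fulfill $d_n^\star$. Exploratory episodes count too.

## 3. PADEL: Learning from Descriptions via Pigeonhole Exploration

We begin with the noiseless case. An online learner from demonstrations maintains a deterministic policy $g$ and receives correct examples $((s,d),e)$. It errs on an example if $g(s,d)\ne e$.

> **Algorithm 1: Simple reduction.** In each episode:
> 1. If $g(s,\cdot)$ is onto $\mathcal E$, execute $e=g(s,d^\star)$. Otherwise execute any $e$ outside its image.
> 2. Receive $\hat d$ and give the learner the example $((s,\hat d),e)$.

**Theorem 1.** *Suppose that $|\mathcal D|=|\mathcal E|$, that each request is fulfilled by exactly one execution, and that the teacher is truthful. If the learner errs at most $M$ times on every sequence of correct examples, then Algorithm 1 makes at most $M$ mistakes on every sequence of start states and requests.*

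*Proof.* By truthfulness, every example is correct. If $e$ lies outside the image of $g(s,\cdot)$, then $g(s,\hat d)\neq e$. Otherwise $g(s,\cdot)$ is a bijection and $e=g(s,d^\star)$. A mistake then implies $\hat d\ne d^\star$, so again $g(s,\hat d)\ne e$. Thus the learner errs whenever the agent makes a mistake. ∎

For a class $\Pi$ containing the target, one can take $M$ to be its Littlestone dimension, which is at most $\log_2|\Pi|$. This is the best deterministic bound achievable *with* demonstrations (Littlestone, 1988; Daniely et al., 2015).

The reduction needs no search when the learner's policies are bijections. For example, any consistent learner of affine bijections of $\mathbb F_2^H$ errs at most $H+1$ times, because each error enlarges the affine span of the sentences seen.

**Stochastic teachers.** Now let the teacher be consistent. A *model* $m$ specifies a teacher $K_m$ and a marginal $p_m$ at every start state, and hence a request distribution $q_m=K_mp_m$. The agent knows a finite class $\mathcal M$ of models. If $q^\star$ is known, a class of policies with fully supported marginals induces such a class through (1).

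**Definition (span number).** For $\eta\ge0$, let $L_\eta$ be the least integer with the following property. At each start state, $\mathcal M$ can be partitioned into at most $L_\eta$ groups such that, in each group, all columns of all teachers lie within distance $\eta$ of one affine subspace of dimension at most $|\mathcal E|-1$.

Every class has a span number, and $L_0$ is at most the largest number of distinct column spaces at a start state. In two natural cases $L_0=1$, however complicated the class is:

- There are as many sentences as executions. All columns then lie in $\{x:\mathbf 1^\top x=1\}$.
- The agent knows the language but not its grounding. That is, $K_m=QT_m$, where an unknown channel $T_m$ maps executions to $|\mathcal E|$ meanings and a known channel $Q$ puts meanings into words.

Our algorithm PADEL (Pigeonhole ADEL) solves an estimated version of $Kp^\star=q^\star$, *allowing negative entries*. It then explores according to the absolute values of the solution.

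> **Algorithm 2: PADEL.** Start with $\rho$ uniform on $\mathcal M$. In each episode:
> 1. Observe $s$, partition $\mathcal M$ as in the definition, and draw a group $G$ with probability $\rho(G)$.
> 2. Let $\hat K$ and $\hat q$ be the averages of $K_m$ and $q_m$ under $\rho(\cdot\mid G)$.
> 3. Find $u\in\mathbb R^{\mathcal E}$ with $\|u\|=1$ and $\|\hat Ku-(\mathbf 1^\top u)\hat q\|\le2\eta$. Set $\mu(e)=|u(e)|$ and $q'=\hat K\mu$.
> 4. Receive $d^\star$. Draw $d'$ given $d^\star$ from a maximal coupling of $\hat q$ and $q'$. If $\hat q(d^\star)=0$, draw $d'\sim q'$.
> 5. Execute $e$ with probability $\mu(e)\hat K(d'\mid e)/q'(d')$, and receive $\hat d$.
> 6. Update $\rho(m)\propto\rho(m)\sqrt{q_m(d^\star)K_m(\hat d\mid e)}$ for all $m\in\mathcal M$.

A maximal coupling has marginals $\hat q$ and $q'$, and its coordinates differ with probability $\frac12\|\hat q-q'\|$. So the agent sometimes swaps the request for one of its own, and stops doing so as its estimates improve. The vector in step 3 always exists (Lemma 7). Unlike ADEL, the algorithm needs no approximate marginal as input.

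**Theoretical Analysis.** We make two assumptions.

**Assumption 1 (Realizability).** $(K,p^\star)\in\mathcal M$.

**Assumption 2 (Conditioning).** For some $\gamma\in(0,1]$, at every start state, $\|Kv\|\ge\gamma\|v\|$ for all $v\in\mathbb R^{\mathcal E}$.

The second is the singular-value assumption of Nguyen et al., measured in $\ell_1$. At a given start state, either constant is positive exactly when $K$ is injective.

If different executions never share a description, then $\gamma=1$, regardless of the number of paraphrases. If executions have distinct names and the teacher says the right one with probability at least $(1+\gamma)/2$, the assumption follows from the triangle inequality, whatever the errors are. Only the true teacher must satisfy it, and PADEL does not need to know $\gamma$.

**Theorem 2 (Main Result).** *Let the teacher be consistent and let Assumptions 1 and 2 hold. Let $\pi_n$ be PADEL's policy in episode $n$. For every $N\ge 1$ and $\eta\ge0$,*
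$$\frac1N\sum_{n=1}^N\mathbb E\,\Delta(\pi_n;s_n)\;\le\;\frac{34}{\gamma}\sqrt{\frac{L_\eta\ln|\mathcal M|}{N}}+\frac{4\eta}{\gamma}.$$

With i.i.d. start states, the average of $\pi_1,\dots,\pi_N$ therefore has expected error at most $\varepsilon$ after $O(L_0\ln|\mathcal M|/(\gamma\varepsilon)^2)$ descriptions. For $L_0=1$, nothing depends on $|\mathcal E|$ or $|\mathcal D|$. Up to the factor $1/\gamma$, the error is then that of maximum-likelihood imitation from $N$ demonstrations (Foster et al., 2024). The parameter $\eta$ shows that spans need only be known approximately.

The proof is in Appendix A and rests on one observation. If the estimates are accurate *on the executions that $u$ uses*, then $Ku\approx(\mathbf 1^\top u)Kp^\star$. Conditioning then forces $u\approx\pm p^\star$. So in each episode the agent either explores from nearly the true marginal or collects evidence against its estimates.

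## 4. Ambiguous Languages and Arbitrary Requests

We now drop consistency and injectivity. The agent knows a finite class $\mathcal K$ of teachers that contains $K$. Proofs are in Appendix B.

### 4.1 Unknown vocabulary

The teacher's *vocabulary* at $s$ is $W^\star=\{d:K(d\mid e)>0\text{ for some }e\}$. Write $\mathbf 1_d$ for the point mass at $d$.

**Theorem 3.** *Let the teacher be truthful. Suppose that at every start state:*

1. *the agent has a list of at most $L$ candidate vocabularies, including $W^\star$, each of size between $|\mathcal E|-k$ and $|\mathcal E|$;*
2. *for each $d\in W^\star$ there is $v_d\in\mathbb R^{\mathcal E}$ with $Kv_d=\mathbf 1_d$ and $\|v_d\|\le1/\gamma$, where $\gamma$ is known.*

*Then some algorithm makes at most*
$$32\,(L+k)\ln|\mathcal K|\,/\,\gamma^2$$
*mistakes in expectation, on any adaptive sequence of start states and requests in $W^\star$, of any length.*

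For a deterministic teacher, condition 2 always holds with $\gamma=1$. The theorem therefore applies to *every* finite class of deterministic teachers, with $L$ and $k$ read off from the class. In that case the mistake count equals the regret of Misra et al. Their bound grows with the teacher's rank. Ours grows with $k$, which bounds its *nullity* $|\mathcal E|-\operatorname{rank}K$.

### 4.2 Known language

The nullity is exponential if every sentence fits two executions. The conditioning can be exponentially small if every word is noisy. Neither matters when the language is fully known.

Let $\mathcal C$ be a set of meanings. The teacher expresses meaning $c$ by sampling from a known distribution $Q_c$, where $\|Q_c-Q_{c'}\|\ge\alpha$ for $c\ne c'$. At each start state, a *grounding* $g:\mathcal E\to\mathcal C$ gives meaning $c$ to a known number $n_c\in\{1,\dots,\kappa\}$ of executions. A request names a meaning $c$, and $e$ fulfills it if the true grounding maps $e$ to $c$.

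**Proposition 4.** *For any finite class $\mathcal K$ of groundings that contains the true one, some algorithm makes at most $8(\kappa+1)\ln|\mathcal K|/\alpha^2$ mistakes in expectation on any adaptive sequence of start states and requests.*

For instance, if meanings are bit strings and the teacher flips each bit independently with probability $0.1$, then $\alpha=1.6$ works at every length.

## 5. Lower Bounds

In each part below, the true model is uniform over the class. Proofs are in Appendix C.

**Theorem 5.**

**(a) The rate.** *For all $\gamma\in(0,\frac12]$ and integers $S,N\ge1$, there is a class with $|\mathcal M|=2^S$ and $L_0=1$, satisfying the hypotheses of Theorem 2, on which every algorithm has*
$$\frac1N\sum_{n=1}^N\mathbb E\,\Delta(\pi_n;s_n)\ge\frac3{32}\min\Big\{1,\frac1\gamma\sqrt{\frac S{8N}}\Big\}.$$

**(b) The linear factors.** *For all integers $L,S\ge1$ and $k\ge0$ with $L+k\ge4$, there is a class of $(L+k)^S$ deterministic teachers satisfying the hypotheses of Theorem 3 with $\gamma=1$, on which every algorithm fails with probability at least $\frac12$ in each episode $n\le S(L+k)/4$. For $k=0$, the class also satisfies the hypotheses of Theorem 2 with $\gamma=1$, $L_0\le L=|\mathcal E|$ and $|\mathcal D|=|\mathcal E|+1$.*

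**(c) Other methods.** *For every $r\ge2$, there is a class of $r$ models with $|\mathcal E|=|\mathcal D|=r+1$, satisfying the hypotheses of Theorems 1–3 with $L=\gamma=1$ and $k=0$, such that:*

- *an agent that sees only success or failure succeeds in episode $n$ with probability at most $n/r$;*
- *there is an execution $e_0$ that fulfills the request under no model, yet an ILIAD agent that always gives it probability at most $1/r$ succeeds in episode $n$ with probability at most $2n/r$.*

Part (a) shows that Theorem 2 is optimal up to a constant when $L_0=1$.

Part (b) shows that, for constant $\gamma$, Theorem 3 is optimal up to a factor $\ln(L+k)$. The same holds for Theorem 2 at constant error. It also shows that a singular-value assumption alone cannot give sample efficiency: one spare sentence can raise the cost from $O(\ln|\mathcal E|)$ to $\Omega(|\mathcal E|)$.

Part (c) covers posterior sampling and every optimistic rule that plays the best execution of some model. It also covers ADEL with a uniform approximate marginal, when its policy is uniform or belongs to the class. To learn quickly here, the agent must do something it knows will fail.

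## 6. Related Work

**Learning from Descriptions.** The protocol, the consistency condition and the idea of recovering $p^\star$ from $Kp^\star=q^\star$ are due to Nguyen et al. (2021). They assume a policy class closed under their update, whereas we assume a realizable model class. Misra et al. (2024) obtain regret $\tilde O(\sqrt{rN\ln|\mathcal K|})$ for rank-$r$ teachers with known, bounded execution features. Their benchmark is $\max_eK(d^\star\mid e)$, which differs from ours for stochastic teachers. Theorem 5(b) adapts the hidden-execution idea of their lower bound.

**Learning from Language Feedback.** Xu et al. (2026) bound regret through the transfer eluder dimension. This is at least $|\mathcal E|-2$ on the class of Theorem 5(c) (see Appendix C), so their bound does not imply ours. Joshi et al. (2025) learn from correct answers to the *given* requests, a setting with no exploration problem.

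**Interactive Decision Making.** We follow the estimation-to-decisions template of Foster et al. (2021). Our contribution is the exploration distribution, together with the proof that it works for arbitrary classes. The other tools are known: square-root posteriors (Zhang, 2006), decoupling (Zhang, 2022) and barycentric spanners (Awerbuch and Kleinberg, 2008). Assumption 2 has the form of the observability condition of Even-Dar et al. (2007). The execution $e_0$ is a revealing action in the sense of Russo and Van Roy (2018).

**Connection to Query Learning and Word Learning.** Inverting an unrestricted permutation is as hard as unordered search (Nayak, 2010). Theorem 1 shows that the cost within any known family is logarithmic in the family's size. The argument is related to learning from small certificates (Hegedűs, 1995; Hellerstein et al., 1996). Attending to the unnamed execution resembles the mutual-exclusivity bias in children's word learning (Markman and Wachtel, 1988).

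## 7. Conclusion

When the language distinguishes executions and its span is known, descriptions match demonstrations in sample efficiency, up to the teacher's conditioning. No coverage and no low-rank structure are needed. Unknown spans and ambiguity each cost a linear factor in the worst case, and these factors may be large for natural language. We leave open efficient implementations for general classes, closed-loop control under stochastic transitions, and the optimal joint dependence on $L$, $\gamma$ and $\varepsilon$.

## References

- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- Even-Dar, E., Kakade, S., and Mansour, Y. The value of observation for monitoring dynamic systems. *IJCAI*, 2007.
- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
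- Foster, D., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- Hegedűs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., and Wilkins, D. How many queries are needed to learn? *JACM*, 1996.
- Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S., Ma, C., and Srebro, N. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Markman, E. and Wachtel, G. Children's use of mutual exclusivity to constrain the meanings of words. *Cognitive Psychology*, 1988.
- Misra, D., Pacchiano, A., and Schapire, R. Provable interactive learning with hindsight instruction feedback. arXiv:2404.09123, 2024.
- Nayak, A. Inverting a permutation is as hard as unordered search. arXiv:1007.2899, 2010.
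- Nguyen, K., Misra, D., Schapire, R., Dudík, M., and Shafto, P. Interactive learning from activity description. *ICML*, 2021.
- Russo, D. and Van Roy, B. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
- Xu, W., Nie, A., Zheng, R., Modi, A., Swaminathan, A., and Cheng, C.-A. Formalizing learning from language feedback with provable guarantees. *ICML*, 2026. arXiv:2506.10341.
- Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Mathematics of Data Science*, 2022.

# Appendix

Appendix A proves Theorem 2, Appendix B proves the results of Section 4, and Appendix C proves the lower bounds. We write $\mathsf H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. By Cauchy–Schwarz, $\|P-Q\|^2\le4\mathsf H^2(P,Q)$.

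## A. Theoretical Analysis of PADEL

We first record a standard estimation bound.

**Lemma 6 (Estimation).** *Suppose that, given the past, each $m\in\mathcal M$ assigns a law $P_n^m$ to the next observation $z_n$, and that one fixed model always assigns the true law $P_n^\star$. Let $\rho_1$ be uniform and $\rho_{n+1}(m)\propto\rho_n(m)\sqrt{P^m_n(z_n)}$. Put $X_n=\sum_m\rho_n(m)\mathsf H^2(P_n^m,P_n^\star)$. Then $\sum_{n=1}^N\mathbb E X_n\le2\ln|\mathcal M|$.*

*Proof.* Let $Z_n=|\mathcal M|^{-1}\sum_m\prod_{l<n}\sqrt{P_l^m(z_l)/P_l^\star(z_l)}$. Then $Z_1=1$, and the true model's term gives $Z_{N+1}\ge1/|\mathcal M|$. Since $\ln x\le x-1$,
$$-\ln|\mathcal M|\le\ln Z_{N+1}\le\sum_{n=1}^N\Big(\frac{Z_{n+1}}{Z_n}-1\Big).$$
We have $Z_{n+1}/Z_n=\sum_m\rho_n(m)\sqrt{P_n^m(z_n)/P_n^\star(z_n)}$. Its conditional mean is $\sum_m\rho_n(m)\sum_z\sqrt{P_n^m(z)P_n^\star(z)}=1-X_n/2$. Taking expectations proves the claim. ∎

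### A.1 Proof of Accuracy for the Marginal

Fix an episode, a start state and a group $G$ with $\rho(G)>0$.

**Lemma 7 (Pigeonhole).** *The vector $u$ in step 3 exists.*

*Proof.* Let $F$ be the group's affine subspace. The vectors $\hat K_e$ and $\hat q$ are convex combinations of columns of teachers in $G$. Distance to $F$ is a convex function, so there are $x_e,x\in F$ with $\|\hat K_e-x_e\|\le\eta$ and $\|\hat q-x\|\le\eta$.

The $|\mathcal E|$ vectors $x_e-x$ lie in a linear space of dimension at most $|\mathcal E|-1$. Hence $\sum_eu(e)(x_e-x)=0$ for some $u$ with $\|u\|=1$. It follows that $\|\sum_eu(e)(\hat K_e-\hat q)\|\le2\eta$. ∎

Define the two estimation errors
$$a=\|\hat q-q^\star\|,\qquad b=\sum_e\mu(e)\|\hat K_e-K_e\|.$$

**Lemma 8 (Marginal).** $\|\mu-p^\star\|\le2(a+b+2\eta)/\gamma$.

*Proof.* Negating $u$ does not change $\mu$, so assume $t=\mathbf 1^\top u\in[0,1]$. Since $Kp^\star=q^\star$,
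$$K(u-tp^\star)=(K-\hat K)u+(\hat Ku-t\hat q)+t(\hat q-q^\star).$$
The three terms have norms at most $b$, $2\eta$ and $a$. By Assumption 2,
$$\xi:=\|u-tp^\star\|\le(a+b+2\eta)/\gamma.$$
Now $1=\|u\|\le t+\xi$, so $\|u-p^\star\|\le\xi+(1-t)\le2\xi$. Finally, $\big||u(e)|-p^\star(e)\big|\le|u(e)-p^\star(e)|$ because $p^\star(e)\ge0$. ∎

### A.2 Proof of Accuracy for the Policy

Let $\pi_G$ be the policy defined by steps 4 and 5. Write $q\otimes\pi$ for the joint law $q(d)\pi(e\mid d)$.

**Lemma 9 (Policy).** $\Delta(\pi_G;s)\le(3(a+b)+4\eta)/\gamma$.

*Proof.* Put $J(d,e)=\mu(e)\hat K(d\mid e)$ and $J^\star(d,e)=p^\star(e)K(d\mid e)$. Then
$$\|J-J^\star\|\le b+\|\mu-p^\star\|.$$
The $\mathcal D$-marginals of $J$ and $J^\star$ are $q'$ and $q^\star$, so $\|\hat q-q'\|\le a+\|J-J^\star\|$.

If the request were drawn from $\hat q$, then $(d',e)$ would have law $J$, and $d'$ would differ from the request with probability $\frac12\|\hat q-q'\|$. Hence $\|\hat q\otimes\pi_G-J\|\le\|\hat q-q'\|$. Also $\|q^\star\otimes\pi_G-\hat q\otimes\pi_G\|=a$.

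By (1), $J^\star=q^\star\otimes\pi^\star$. The triangle inequality now gives
$$2\Delta(\pi_G;s)=\|q^\star\otimes\pi_G-J^\star\|\le2a+2\|J-J^\star\|\le2(a+b+\|\mu-p^\star\|).$$
Apply Lemma 8 and use $\gamma\le1$. ∎

For any $m\in\mathcal M$, let $P_G^m(d,e,\hat d)=q_m(d)\pi_G(e\mid d)K_m(\hat d\mid e)$. Let $P_G^\star$ be this law under the true model, and set $\delta(G,m)=\|P_G^m-P_G^\star\|$.

**Lemma 10 (Errors are observable).** $a+b\le4\bar\delta$, *where* $\bar\delta=\sum_{m\in G}\rho(m\mid G)\,\delta(G,m)$.

*Proof.* Marginalizing gives $\|q_m-q^\star\|\le\delta(G,m)$. By convexity, $a\le\bar\delta$.

Let $\mu^\star$ be the $\mathcal E$-marginal of $q^\star\otimes\pi_G$. Replacing $q_m$ by $q^\star$ changes $P_G^m$ by $\|q_m-q^\star\|$ in norm. Therefore
$$\sum_e\mu^\star(e)\|K_{m,e}-K_e\|\le\delta(G,m)+\|q_m-q^\star\|\le2\delta(G,m).$$
With $h(e)=\|\hat K_e-K_e\|$, convexity gives $\mathbb E_{\mu^\star}h\le2\bar\delta$.

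The $\mathcal E$-marginal of $\hat q\otimes\pi_G$ is $\mu$, so $\|\mu-\mu^\star\|\le a$. Since $|h-1|\le1$, we get $b=\mathbb E_\mu h\le\mathbb E_{\mu^\star}h+a\le3\bar\delta$. ∎

**Proof of Theorem 2.** Apply Lemma 6 with $s_n$ included in the past, $z_n=(G,d^\star,e,\hat d)$, and
$$P_n^m(z_n)=\rho_n(G)\,P_G^m(d^\star,e,\hat d).$$
Factors that do not depend on $m$ cancel on normalizing, so the lemma's update is step 6. The law of $G$ is the same under every model. Hence
$$4X_n=4\sum_{G,m}\rho_n(G)\rho_n(m)\mathsf H^2(P_G^m,P_G^\star)\ge\sum_{G,m}\rho_n(G)\rho_n(m)\,\delta(G,m)^2.$$

We have $\pi_n=\sum_G\rho_n(G)\pi_G$, and $\Delta$ is convex in the policy. Lemmas 9 and 10 give
$$\Delta(\pi_n;s_n)\le\frac{12}\gamma\sum_G\sum_{m\in G}\rho_n(m)\,\delta(G,m)+\frac{4\eta}\gamma.$$
By Cauchy–Schwarz over the groups of positive weight, the double sum is at most
$$\Big(\sum_G\sum_{m\in G}\frac{\rho_n(m)}{\rho_n(G)}\Big)^{1/2}\Big(\sum_G\sum_{m\in G}\rho_n(G)\rho_n(m)\,\delta(G,m)^2\Big)^{1/2}\le\sqrt{4L_\eta X_n}.$$
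By Jensen's inequality and Lemma 6, the expected average of this over $n$ is at most $\sqrt{8L_\eta\ln|\mathcal M|/N}$. Since $12\sqrt8<34$, the theorem follows. ∎

## B. Proofs for Ambiguous Languages

Both algorithms start with $\rho$ uniform on $\mathcal K$. They draw $e_n$ from a distribution $w_n$ and update $\rho(m)\propto\rho(m)\sqrt{K_m(\hat d_n\mid e_n)}$. Apply Lemma 6 with $(s_n,d_n^\star)$ included in the past and $z_n=(e_n,\hat d_n)$. This gives
$$\sum_n\mathbb E\,Y_n\le8\ln|\mathcal K|,\qquad\text{where}\quad Y_n=\sum_{e,m}w_n(e)\rho_n(m)\|K_{m,e}-K_e\|^2.\tag{2}$$

### B.1 Proof of Theorem 3

**The algorithm.** Let $\hat K=\sum_m\rho(m)K_m$. If $\hat K(d^\star\mid e)\ge\gamma/4$ for some $e$, execute that $e$.

Otherwise, consider the candidate vocabularies that contain $d^\star$. Call such a candidate $W$ *contested* if $\hat K(\mathcal D\setminus W\mid e_W)\ge\gamma/4$ for some execution $e_W$. Build a list of distributions as follows.

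- For each contested $W$, add the point mass at $e_W$.
- If there is an uncontested candidate, let $W_0$ be a smallest one. The equations $(\hat Kv)(d)=0$ for $d\in W_0\setminus\{d^\star\}$ have a solution space of dimension at least $j=|\mathcal E|-|W_0|+1$, and $1\le j\le k+1$. Let $V$ be a $j$-dimensional space of solutions. Choose unit vectors $y_1,\dots,y_j\in V$ maximizing the absolute determinant in a fixed basis of $V$. Add the entrywise absolute values $|y_1|,\dots,|y_j|$ to the list.

The list is nonempty because $d^\star\in W^\star$. It has at most $\max\{L,(L-1)+(k+1)\}=L+k$ entries. Let $w$ be their average, and execute $e\sim w$.

**The analysis.** Put $h(e)=\|\hat K_e-K_e\|$. We claim that in every episode
$$\Pr(\text{mistake}\mid\text{past})\le\frac{4(L+k)}{\gamma^2}\,\mathbb E_{w_n}h^2.\tag{3}$$
By convexity $\mathbb E_{w_n}h^2\le Y_n$, so (2) and (3) prove the theorem.

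Suppose first that the agent executes $e$ with $\hat K(d^\star\mid e)\ge\gamma/4$. If this is a mistake, truthfulness gives $K(d^\star\mid e)=0$. Then $h(e)\ge\gamma/2$, and (3) holds.

In the remaining episodes, it suffices to find a distribution $\nu$ with $\nu\le(L+k)w$ entrywise and $\mathbb E_\nu h\ge\gamma/2$. Indeed, then $(L+k)\mathbb E_wh^2\ge(\mathbb E_\nu h)^2\ge\gamma^2/4$, so the right side of (3) is at least 1.

*Case 1: $W^\star$ is contested.* Take $\nu$ to be the point mass at $e_{W^\star}$. The true teacher puts no mass outside $W^\star$, so $h(e_{W^\star})\ge\gamma/2$.

*Case 2: $W^\star$ is uncontested.* Then $|W_0|\le|W^\star|$, so $\dim V+|W^\star|>|\mathcal E|$. The vectors $v_d$ for $d\in W^\star$ are linearly independent, because their images under $K$ are. Their span therefore contains a vector $v=\sum_dx(d)v_d\in V$ with $\|v\|=1$. Since $1\le\|x\|/\gamma$ and $Kv=x$, we have $\|Kv\|\ge\gamma$.

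On the other hand, $\hat Kv$ vanishes on $W_0\setminus\{d^\star\}$. Each column of $\hat K$ puts mass less than $\gamma/4$ on $d^\star$ and less than $\gamma/4$ outside $W_0$. Hence $\|\hat Kv\|\le\gamma/2$. For $\nu=|v|$ we obtain
$$\mathbb E_\nu h\ge\|(K-\hat K)v\|\ge\gamma/2.$$
Finally, write $v=\sum_ic_iy_i$. Cramer's rule and the maximality of the determinant give $|c_i|\le1$. Thus $\nu\le\sum_i|y_i|\le(L+k)w$. ∎

### B.2 Proof of Proposition 4

Say that $e$ is *settled on* $c$ if $\rho(g(e)=c)>\kappa/(\kappa+1)$. An execution is settled on at most one meaning. Since $\sum_e\rho(g(e)=c)=n_c$, fewer than $n_c(\kappa+1)/\kappa\le n_c+1$ executions are settled on $c$. So at most $n_c$ are.

If some execution is unsettled, execute it. Otherwise, because $\sum_cn_c=|\mathcal E|$, exactly $n_c\ge1$ executions are settled on each $c$. In that case, execute one that is settled on the requested meaning.

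In either case, a mistake implies that groundings of total weight at least $1/(\kappa+1)$ give the chosen execution a wrong meaning. Then $Y_n\ge\alpha^2/(\kappa+1)$, and (2) completes the proof. ∎

## C. Proof of Theorem 5

In parts (a) and (b), start states are i.i.d. uniform on $\{1,\dots,S\}$.

**Part (a).** Let $\mathcal E=\mathcal D=\{\pm1\}$ and $\varepsilon=\min\{1,\gamma^{-1}\sqrt{S/(8N)}\}$. For $\theta\in\{\pm1\}^S$, set
$$K(d\mid e)=\frac{1+\gamma de}2,\qquad p_\theta(e\mid s)=\frac{1+\varepsilon\theta_se}2,\qquad q_\theta(d\mid s)=\frac{1+\gamma\varepsilon\theta_sd}2,$$
and define the target policy by (1). Then $L_0=1$. Assumption 2 holds because
$$\|Kv\|=\max\{|v(1)+v(-1)|,\ \gamma|v(1)-v(-1)|\}\ge\gamma\|v\|.$$

Under the target policy, the mean of $e$ given $d$ is $(\varepsilon\theta_s+\gamma d)/(1+\gamma\varepsilon\theta_sd)$. So for either request, the targets for $\theta_s=1$ and $\theta_s=-1$ are at total variation distance
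$$\frac{\varepsilon(1-\gamma^2)}{1-\gamma^2\varepsilon^2}\ge\frac{3\varepsilon}4.$$
The two request distributions overlap in mass $1-\gamma\varepsilon\ge\frac12$. Hence any policy's errors at $s$ under the two values of $\theta_s$ sum to at least $3\varepsilon/8$.

Given the past, flipping $\theta_s$ changes only the law of requests at $s$. Put $x=\gamma\varepsilon\le\frac12$. By the chain rule, the KL divergence between the two laws of the history before episode $n\le N$ is at most
$$\frac NS\,x\ln\frac{1+x}{1-x}\le\frac{4Nx^2}S\le\frac12.$$
By Pinsker's inequality, these laws overlap in mass at least $\frac12$. The two expected errors at $s$ therefore average at least $3\varepsilon/32$. Averaging over $s$, the other coordinates of $\theta$, and $n$ proves the claim.

**Part (b).** Let $|\mathcal E|=L+k$. The *default* teacher gives $L-1$ executions their own distinct names and gives the other $k+1$ a common name. For $\theta\in\mathcal E^S$, the teacher $K_\theta$ agrees with the default, except that at $s$ it describes $\theta_s$ by a new sentence $d_0$. An execution fulfills exactly the sentence that describes it, and the request is always $d_0$.

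The vocabulary at $s$ is determined by the default name of $\theta_s$, so there are at most $L$ candidates. Each contains at least $L=|\mathcal E|-k$ sentences. For $k=0$ the teacher is injective, and it is consistent with the marginal concentrated on $\theta_s$. In that case $\Delta$ is the failure probability.

Condition on $s_1,\dots,s_n$, and suppose $s=s_n$ occurs $j$ times among them. Fix the agent's random bits and the coordinates of $\theta$ other than $\theta_s$. Run the agent against the default teacher at $s$, extending it arbitrarily on impossible histories. It tries at most $j$ executions at $s$.

The real run agrees with this one until $\theta_s$ is tried at $s$. So the agent succeeds in episode $n$ with probability at most $j/(L+k)$. Since $\mathbb E j=1+(n-1)/S$, the success probability is at most $\frac14+\frac14$ whenever $n\le S(L+k)/4$.

**Part (c).** There is one start state, and $\mathcal E=\mathcal D=\{0,1,\dots,r\}$. In model $\theta\in\{1,\dots,r\}$, the teacher is the permutation that swaps $0$ and $\theta$. The marginal is concentrated on $\theta$, so the request is always $0$, and only $\theta$ fulfills it. Let $e_0=0$. Executing $e_0$ once reveals $\theta$.

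With rewards, the feedback is constant until $\theta$ is tried. The argument of part (b) gives success probability at most $n/r$.

With descriptions, the feedback agrees with the identity teacher until $0$ or $\theta$ is tried. By the same argument, the probability of trying $\theta$ within $n$ episodes, and before $0$, is at most $n/r$. By hypothesis, the probability of trying $0$ within $n$ episodes is also at most $n/r$. Adding the two gives $2n/r$. ∎

In this last class, for each $j<r$, models $j$ and $r$ give identical feedback on executions $1,\dots,j-1$, while their rewards at execution $j$ differ by 1. This gives the lower bound $r-1=|\mathcal E|-2$ on the transfer eluder dimension stated in Section 6.
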